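# Task-Head Recovery in Hierarchical Multi-Task Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical multi-task federated learning in vehicular networks shares an autoencoder among vehicles and keeps the task heads on board. This split is credited with keeping the task models private. However, both parts are trained on the same loss, and this paper shows that the protocol messages can determine the heads. Let the autoencoder have a linear bottleneck of dimension $m$, and let the heads read $k$ linear combinations of it. With one local step per round and $m\ge 2k$, two uploads generically give the stacked head matrix in closed form, up to a rotation. With several local steps, learning rate $\eta$ and $k<m$, the whole head trajectory is recovered within $O(\eta)$, up to one common rotation, under an observable excitation condition. Neither reconstruction uses the training data or the loss functions. Both dimension thresholds and the order $\eta$ are optimal. Finally, in the small-step limit, the validation score used for reliability weighting fixes the rotation. For almost every public buffer, $4k^2$ suitably distributed changes in the correctness of validation samples identify the private linear classifiers exactly.

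**Index Terms:** Hierarchical federated learning, multi-task federated learning, model privacy, conservation laws, vehicular networks.

## I. Introduction

Vehicles with different learning tasks can cooperate by training a common representation while keeping their own prediction heads. The AERO-HMTFL framework of HaghighiFard and Coleri [1] applies this idea to clustered vehicular networks. A cluster member (CM) sends its cluster head (CH) an updated autoencoder, its task identifiers, and one accuracy score on a public validation buffer. Since the heads are never sent, [1] concludes that the exchange preserves task-model privacy. This appears plausible: the heads affect the upload only through gradients on unknown data, mixed with reconstruction gradients and accumulated over several steps. This paper asks whether a CH that follows the protocol can nevertheless compute the heads.

### A. Related Work

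Local heads are standard in personalized federated learning [2], [3]. Gradient inversion, from [4] to recent attacks on low-rank adaptation [5], targets training samples under a model known to the attacker. The closest result on unshared parameters is due to Chai et al. [6]. In federated matrix factorization, they use two consecutive one-step uploads to reduce recovery of a private user vector to a scalar equation, which is solved numerically. Their derivation contains a one-dimensional form of recursion (6) below. However, it treats a single vector, requires the squared loss and the same ratings in both rounds, and does not establish uniqueness.

Other attacks rely on additional access. UnSplit [7] fits a client model to intermediate activations in split learning. Carlini et al. [8] recover the output layer of a language model, up to symmetries, from chosen queries, and [9] studies partial recovery for further architectures. A CH receives no activations or individual predictions, and it makes no queries.

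Our starting identity is known. Conservation of the imbalance between adjacent linear layers appears in [10], [11], and its failure at finite step size is studied in [12]. The antisymmetric counterpart is the angular-momentum law of [13]. These works concern optimization dynamics rather than the recovery of an unobserved layer. Our treatment of scores borrows the dimension-counting viewpoint of unlabeled sensing [14]. Accuracy reports are also known to reveal hidden labels when the predictions are chosen [15]. Here the labels are public, the classifier is hidden, and the scores feed back into training.

### B. Main Contributions

To our knowledge, the following are the first recovery guarantees for multi-output local heads from shared-parameter uploads.

- For one local step, we recover the heads exactly up to a rotation from two uploads (Theorem 1). For a linear autoencoder with softmax heads, this succeeds at every round for almost every initialization (Corollary 1).
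- For any number of local steps, we bound the error along the entire trajectory by $O(\eta)$, with explicit polynomial constants (Theorem 2).
- We prove that the validation score generically removes the rotation in the small-step limit, with the reliability feedback included (Theorem 3).
- We show that the number of uploads, the dimension thresholds, and the order of the error cannot be improved (Theorem 4).

Section II gives the model and Section III the reconstruction procedure. Sections IV and V analyze the uploads and the scores. Section VI proves the lower bounds, and Section VII concludes.

## II. System Model

In each round of [1], a participating CM downloads the shared autoencoder. It performs $\tau$ stochastic gradient descent (SGD) steps with learning rate $\eta$ on its task losses plus $\mu$ times a reconstruction loss. The uploaded autoencoders are averaged with weights

$$
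a_i=\frac{\mathrm{Rel}_i}{|\mathcal C|\sum_{j\in C(i)}\mathrm{Rel}_j},\qquad
\mathrm{Rel}_i=\lambda_{\rm acc}\mathrm{HistAcc}_i+\lambda_{\rm freq}\mathrm{Freq}_i. \tag{1}
$$

Here $\mathcal C$ is the set of clusters and $C(i)$ is the cluster of CM $i$. The quantities $\mathrm{HistAcc}_i$ and $\mathrm{Freq}_i$ are its mean reported score and its participation frequency. We take $\lambda_{\rm freq}>0$.

We assume a *linear bottleneck*. The encoder ends with a linear layer $W\in\mathbb R^{m\times n}$, and the decoder begins with a linear layer $D$. The first linear layers of the heads are stacked into $H\in\mathbb R^{k\times m}$. All other layers are arbitrary. Thus each mini-batch loss depends on $(W,D,H)$ only through $DW$ and $HW$, and we assume it is differentiable. The matrix to be recovered is $H$.

The CH observes one CM over consecutive participations $r=0,\dots,R-1$. It sees the download $(W_r,D_r)$, the upload $(W_r^+,D_r^+)$, and the score $q_r$. During round $r$, the head moves from $H_r$ to $H_{r+1}=H_r+\Delta H_r$. The CH knows $k$, but not the data or $H_0$.

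Some results concern the *linear model*, which has finite local datasets, a linear autoencoder with squared error, and bias-free linear softmax heads with cross-entropy. The mean row of a softmax head neither changes nor affects predictions. We therefore express a head with $C_p$ classes in an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^{C_p}$, so that $k=\sum_p(C_p-1)$. For classes $y\ne c$ of one task, let $\alpha_{yc}\in\mathbb R^k$ represent $e_y-e_c$ in these coordinates. The score on the public samples $(x_j,y_j)$ of the supported tasks is $q_r=q(H_{r+1}W_r^+)$, where

$$
q(Y)=\sum_j\omega_j\,\mathbb 1\big[\alpha_{y_jc}^\top Yx_j>0\text{ for all }c\ne y_j\big] \tag{2}
$$

and the weights $\omega_j>0$ are known. For comparison, [1] uses a linear autoencoder with $m$ up to 256, and linear heads for its three tasks have $k=9+9+42=60$.

We write $\|\cdot\|$ for the spectral norm, $\sigma_k$ for the $k$th singular value, and $\dagger$ for the pseudoinverse. A *rotation* is any element of $O(k)$. Let $\Gamma_r=H_r^\top H_r$, and let $N_r$ be the orthogonal projector onto $\ker H_r$.

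## III. Head Reconstruction at the Cluster Head

### A. Cancelling the Reconstruction Gradient

Let $A$ and $B$ be the derivatives of a mini-batch loss with respect to $DW$ and $HW$. One SGD step changes $(W,D,H)$ by

$$
w=-\eta(D^\top A+H^\top B),\qquad d=-\eta AW^\top,\qquad h=-\eta BW^\top .
$$

Consequently, for any data and any loss,

$$
wW^\top-D^\top d=H^\top h. \tag{3}
$$

The decoder update therefore cancels the reconstruction term in the encoder update. With $Q(W,D)=WW^\top-D^\top D$, the CH computes

$$
\begin{aligned}
K_r&=(W_r^+-W_r)W_r^\top-D_r^\top(D_r^+-D_r),\\
S_r&=\sum_{u<r}\big[Q(W_u^+,D_u^+)-Q(W_u,D_u)\big].
\end{aligned} \tag{4}
$$

Both use only changes within a round, so the aggregation between rounds may be arbitrary.

### B. Reconstruction Procedure

Algorithm 1 estimates $\ker H_r$ on a set $\mathcal I$ of informative rounds (Lines 1–2). Since $\Gamma_0+S_r$ nearly vanishes on this kernel, a linear system gives the Gram matrices (Lines 3–4). One factor is then transported through time (Lines 5–6). For the linear model, the scores select the rotation (Line 7).

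**Algorithm 1: Head Reconstruction at the CH**

1. Compute $K_r$ and $S_r$ from (4).
2. For $r\in\mathcal I$, let $\hat N_r$ project onto the orthogonal complement of the top $k$ left singular vectors of $K_r$.
3. Set $X=-\big(\sum_{r\in\mathcal I}S_r\hat N_r\big)\big(\sum_{r\in\mathcal I}\hat N_r\big)^{-1}$.
4. Set $\hat\Gamma_r=(X+X^\top)/2+S_r$. Obtain $\tilde\Gamma_r$ by keeping its $k$ largest eigenvalues.
5. Choose $\hat H_0\in\mathbb R^{k\times m}$ with $\hat H_0^\top\hat H_0=\tilde\Gamma_0$.
6. Set $\hat H_{r+1}=\hat H_r(I+\tilde\Gamma_r^\dagger K_r)$ for $r=0,\dots,R-1$.
7. Choose $\hat O\in O(k)$ minimizing $R^{-1}\sum_r|q_r-q(\hat O\hat H_{r+1}W_r^+)|$.

## IV. Recovery Analysis

### 1) Assumptions

**Assumption 1 (Bounded Gradients):** Along the run, every mini-batch gradient with respect to $(W,D,H)$ has Frobenius norm at most $G$. Put $\varepsilon=\eta\tau G$ and $T=R\varepsilon$, so that $\|\Delta H_r\|\le\varepsilon$.

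**Assumption 2 (Head Conditioning):** For $0\le r\le R$, we have $0<\sigma\le\sigma_k(H_r)$ and $\|H_r\|\le\Lambda$.

**Assumption 3 (Excitation):** For some $\kappa,\gamma>0$,

$$
\sigma_k(K_r)\ge\kappa\varepsilon\quad(r\in\mathcal I),\qquad
\frac1{|\mathcal I|}\sum_{r\in\mathcal I}\hat N_r\succeq\gamma I .
$$

The CH can compute both left-hand sides. The second condition says that no direction stays in the estimated row space throughout $\mathcal I$. It implies $k<m$ and $\gamma\le1$.

### 2) Auxiliary Bounds

**Lemma 1 (Discretization Error).** *If $\tau=1$, then $K_r=H_r^\top\Delta H_r$. For any $\tau$, under Assumption 1,*

$$
\|K_r-H_r^\top\Delta H_r\|\le\varepsilon^2/2,\qquad
\|S_r-(\Gamma_r-\Gamma_0)\|\le T\varepsilon/\tau .
$$

*Proof.* Let $(w_s,d_s,h_s)$ be the increments within round $r$. Summing (3) over the steps gives

$$
K_r-H_r^\top\Delta H_r=-\sum_{u<s}\big(w_sw_u^\top-d_u^\top d_s-h_u^\top h_s\big).
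$$

There are $\binom\tau2$ terms, each of norm at most $\eta^2G^2$ by Cauchy–Schwarz.

By (3) and its transpose, step $s$ changes $Q(W,D)-H^\top H$ by exactly $w_sw_s^\top-d_s^\top d_s-h_s^\top h_s$. This has norm at most $\eta^2G^2$. There are at most $R\tau$ steps, and $R\tau\eta^2G^2=T\varepsilon/\tau$. ∎

**Lemma 2 (Gram Error).** *Under Assumptions 1–3, $\|\hat N_r-N_r\|\le\varepsilon/(2\kappa)$ for $r\in\mathcal I$. Moreover, for $0\le r\le R$,*

$$
\|\hat\Gamma_r-\Gamma_r\|\le\delta:=\frac{\varepsilon}{\gamma}\Big(\frac{\Lambda^2}{2\kappa}+\frac{2T}{\tau}\Big).
$$

*Proof.* Write $K_rV=U\Sigma$ for the top $k$ singular triples. Since $N_rH_r^\top=0$,

$$
N_rU=N_r(K_r-H_r^\top\Delta H_r)V\Sigma^{-1}.
$$

Hence $\|N_rU\|\le\varepsilon/(2\kappa)$. The two projectors have equal rank, so $\|\hat N_r-N_r\|=\|N_rU\|$.

By Line 3,

$$
(\Gamma_0-X)\sum_{r\in\mathcal I}\hat N_r=\sum_{r\in\mathcal I}(\Gamma_0+S_r)\hat N_r .
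$$

As $\Gamma_rN_r=0$, each term on the right has norm at most $\Lambda^2\varepsilon/(2\kappa)+T\varepsilon/\tau$. Dividing by $\gamma$ bounds $\|X-\Gamma_0\|$. Symmetrization does not increase this error, and adding $S_r$ contributes at most $T\varepsilon/\tau$. ∎

**Lemma 3 (Stable Transport).** *Let $L_r=H_r^\dagger\Delta H_r$ and $\Phi_{u,r}=(I+L_u)\cdots(I+L_{r-1})$. Under Assumptions 1–2, $H_{r+1}=H_r(I+L_r)$ and*

$$
\|\Phi_{u,r}\|\le\Pi:=1+\frac{\Lambda}{\sigma}\Big(1+\frac T\sigma\Big).
$$

*Proof.* The identity follows from $H_rH_r^\dagger=I$. For a unit row vector $v$, write $v\Phi_{u,r}=g_rH_r+b_r$ with $b_rH_r^\top=0$. Then $v\Phi_{u,r+1}=g_rH_{r+1}+b_r$, so

$$
b_{r+1}=b_rN_{r+1},\qquad
g_{r+1}=g_r+b_r\Delta H_r^\top(H_{r+1}H_{r+1}^\top)^{-1}.
$$

Initially $\|b_u\|\le1$ and $\|g_u\|\le1/\sigma$. Thus $\|b_r\|\le1$ and $\|g_r\|\le1/\sigma+T/\sigma^2$, which gives the bound. ∎

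### 3) Main Recovery Results

The first result needs none of Assumptions 1–3.

**Theorem 1 (Exact Recovery from Two Uploads).** *Let $\tau=1$ and $\operatorname{rank}[K_0\ K_1]=2k$. Then $N_0$ and $N_1$ project onto the orthogonal complements of the column spaces of $K_0$ and $K_1$, and*

$$
\Gamma_0=-K_0N_1(N_0+N_1)^{-1}. \tag{5}
$$

*Every $k\times m$ matrix $\hat H_0$ with $\hat H_0^\top\hat H_0=\Gamma_0$ equals $OH_0$ for a rotation $O$. The recursion*

$$
\hat H_{r+1}=\hat H_r+(\hat H_r^\top)^\dagger K_r \tag{6}
$$

*gives $\hat H_r=OH_r$, with the same $O$, as long as the heads have rank $k$.*

*Proof.* By Lemma 1, the column space of $K_r$ lies in the row space of $H_r$, which has dimension at most $k$. The rank hypothesis forces equality for $r=0,1$, and it forces these two spaces to intersect trivially. Hence $N_0+N_1$ is invertible.

Adding $\Gamma_0N_0=0$ and $(\Gamma_0+K_0)N_1=H_0^\top H_1N_1=0$ gives (5). Two $k\times m$ matrices with the same Gram matrix differ by a rotation. Finally, $((OH_r)^\top)^\dagger H_r^\top\Delta H_r=O\Delta H_r$ when $H_r$ has rank $k$. ∎

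**Theorem 2 (Recovery with Several Local Steps).** *Suppose Assumptions 1–3 hold, and put $\zeta=8\Lambda\delta/\sigma^4+\varepsilon/\sigma^2$. If $\delta\le\sigma^2/4$ and $\Pi T\zeta\le1/2$, then there is a single rotation $O$ for which Lines 1–6 satisfy*

$$
\max_{0\le r\le R}\|\hat H_r-OH_r\|\le2\Pi\Lambda\Big(\frac{5\delta}{\sigma^2}+T\zeta\Big). \tag{7}
$$

*For bounded $T$ and fixed $\tau,G,\sigma,\Lambda,\kappa,\gamma$, this is $O(\eta)$.*

*Proof.* By Lemma 2 and Weyl's inequality, $\tilde\Gamma_r$ is positive semidefinite of rank $k$, with $\|\tilde\Gamma_r-\Gamma_r\|\le2\delta$ and $\|\tilde\Gamma_r^\dagger\|\le2/\sigma^2$.

We first bound the initial error. Let $E=\tilde\Gamma_0-\Gamma_0$ and $M=\hat H_0H_0^\dagger$. Then $\|M^\top M-I\|\le2\delta/\sigma^2\le1/2$. Write the polar decomposition as $M=OP$. Since $M^\top\hat H_0=H_0+(H_0^\dagger)^\top E$,

$$
\hat H_0=OP^{-1}\big(H_0+(H_0^\dagger)^\top E\big).
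$$

The inequality $|(1+x)^{-1/2}-1|\le|x|$ for $|x|\le1/2$ gives $\|P^{-1}-I\|\le2\delta/\sigma^2$. Also $\|P^{-1}\|\le\sqrt2$. Hence $\|\hat H_0-OH_0\|\le5\Lambda\delta/\sigma^2$.

Wedin's bound [16] states that matrices $M_1,M_2$ of equal rank satisfy

$$
\|M_1^\dagger-M_2^\dagger\|\le\tfrac{1+\sqrt5}{2}\,\|M_1^\dagger\|\,\|M_2^\dagger\|\,\|M_1-M_2\| .
$$

Thus $\|\tilde\Gamma_r^\dagger-\Gamma_r^\dagger\|\le8\delta/\sigma^4$. Put $\hat L_r=\tilde\Gamma_r^\dagger K_r$. Since $L_r=\Gamma_r^\dagger H_r^\top\Delta H_r$, Lemma 1 gives $\|\hat L_r-L_r\|\le\zeta\varepsilon$.

The error $Z_r=\hat H_r-OH_r$ satisfies

$$
Z_r=Z_0\Phi_{0,r}+\sum_{u<r}\hat H_u(\hat L_u-L_u)\Phi_{u+1,r}.
$$

By Lemma 3, $z=\max_r\|Z_r\|$ obeys $z\le\Pi\big(\|Z_0\|+T\zeta(\Lambda+z)\big)$. Rearranging proves (7). ∎

### 4) Verification for the Linear Model

In the linear model, $B$ is an analytic function of $Y=HW$. Call a batch, or an expected loss, *rich* if $B(Y)$ has rank $k$ for some $Y$.

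A batch is rich whenever its inputs are linearly independent and it contains at least $C_p-1$ samples of each task $p$. Indeed, the rank of $B$ is then the dimension spanned by the residuals. Each residual can be chosen independently in an open subset of its task's block.

For a rich loss and $m\ge2k$,

$$
\operatorname{rank}\begin{bmatrix}H\\ B(HW)W^\top\end{bmatrix}=2k\quad\text{for almost every }(W,H). \tag{8}
$$

By analyticity, one example suffices. Choose $Y$ with $B(Y)$ of rank $k$, take $H=[I_k\ 0]$, and let $W$ have the row blocks $Y$, $B(Y)$, $0$. The first $2k$ columns in (8) are block triangular, with invertible diagonal blocks $I_k$ and $B(Y)B(Y)^\top$.

**Corollary 1.** *In the linear model, let $\tau=1$ and $m\ge2k$, and let every batch of the observed CM be rich. For all but countably many $\eta$ and almost every initialization of the system, Theorem 1 applies to any two consecutive uploads of this CM. This holds for all sequences of batches, clusters, and participants.*

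*Proof.* The weights (1) take countably many values. Each round therefore maps the state $(W,D,\{H_i\})$ by one of countably many analytic maps $\mathrm{id}-\eta\Psi$. At the origin, each Jacobian determinant is a polynomial in $\eta$ with constant term 1. Exclude the roots of these polynomials.

Each map is then a local diffeomorphism outside a null set, so preimages of null sets are null. Thus, from almost every initialization, (8) holds at every reachable state for every batch. It follows that $H_r$ and $\Delta H_r$ together have $2k$ independent rows in every round. Hence each $K_r$ has rank $k$, and consecutive row spaces intersect trivially. ∎

**Corollary 2.** *In the linear model, fix $\tau$ and let $m\ge2k$. Let the observed CM participate in every round and draw its batches independently from a fixed distribution. Suppose its expected loss and one batch of positive probability are rich. For almost every initialization, there is $t_0>0$ such that, with $R=\lfloor t_0/(\eta\tau)\rfloor$ and a suitable $\mathcal I$, the error in (7) is $O(\eta)$ with probability tending to one as $\eta\to0$.*

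*Proof.* Let $V$ and $\bar V$ be the initial head gradients of the rich batch and the expected loss. Assume (8) for both. For small $t_0$, all iterates remain within $O(t_0)$ of the initialization, which gives Assumptions 1–2.

The sampling errors form a martingale whose total variance is $O(\eta)$. Therefore

$$
H_R=H_0-t_0\bar V+O(t_0^2)+o_P(1).
$$

Fix a sufficiently small $t_0$. By (8), there is a constant $\gamma>0$ such that $N_0+N_R\succeq4\gamma I$ with probability tending to one.

Also with probability tending to one, one of the first $\sqrt R$ rounds and one of the last $\sqrt R$ rounds use the rich batch in all $\tau$ steps. Let these two rounds form $\mathcal I$. In both,

$$
K_r=-\eta\tau\big(H_0^\top V+O(t_0)\big)+O(\eta^2),
$$

so $\sigma_k(K_r)\ge\kappa\varepsilon$ for a constant $\kappa>0$. The projector bound in Lemma 2 uses only this part of Assumption 3. It shows that the two estimates $\hat N_r$ are within $o(1)$ of $N_0$ and $N_R$, respectively. Assumption 3 follows. ∎

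*Recovery Remark:* Theorem 1 needs an association lasting only two rounds, so frequent reclustering offers little protection when $\tau=1$. If the CH knows the head at the start of the observation, for example from a common initialization, then (6) has no rotational ambiguity.

## V. Identification from the Validation Score

A rotation preserves distances between centered logit vectors, but it can change the predicted classes. This section shows that the score removes this ambiguity in the linear model.

### 1) Small-Step Limit

Consider fixed clusters and full participation, with time $t=r\eta\tau$. For expected local losses $F_i$, the limiting dynamics on $[0,t^*]$ are

$$
(\dot W,\dot D)=-\sum_ia_i(t)\nabla_{(W,D)}F_i,\qquad \dot H_i=-\nabla_{H_i}F_i. \tag{9}
$$

The weights follow (1), with $\mathrm{Freq}_i=1$ and $\mathrm{HistAcc}_i(t)$ equal to the mean score of CM $i$ on $[0,t]$. Put $Y_i=H_iW$, and omit the index for the observed CM.

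Fix the training data, the initialization, and the public labels. "Almost every buffer" refers to Lebesgue measure on the public inputs $(x_1,\dots,x_J)\in\mathbb R^{nJ}$. The trajectory depends on these inputs through the weights.

A *margin* is a function $\alpha_{y_jc}^\top Y_i(t)x_j$. A sample *flips* for a CM at an interior time if its correctness differs just before and just after that time. A *first flip of type $(y,c)$* is a flip for the observed CM such that:

- the sample has label $y$, and its margin against $c$ vanishes at that time;
- the sample has not flipped earlier for any CM.

### 2) Assumptions

**Assumption 4 (Regularity):** Every margin has finitely many zeros in $[0,t^*]$, and $Y(t)$ has rank $k$.

**Assumption 5 (Class Coverage):** For each task of the observed CM, there is a spanning tree on its classes such that every edge $\{y,c\}$ has at least $2k$ first flips of each of the types $(y,c)$ and $(c,y)$.

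The trees have $k$ edges in total, so Assumption 5 asks for $4k^2$ flips. The CH is not told which samples flip.

A rotation $O$ is *admissible* if each of its margins $\alpha_{y_jc}^\top OY(t)x_j$ has finitely many zeros. It is *consistent* if it is admissible and $q(OY(t))=q(Y(t))$ for almost every $t$. The identity is consistent.

### 3) Auxiliary Bound

Call a first flip of sample $j$, of type $(y,c)$ at time $t$, an *$O$-coincidence* if $\alpha_{y_{j'}c'}^\top OY(t)x_{j'}=0$ for some $(j',c')$ satisfying

$$
j'\ne j,\qquad\text{or}\qquad j'=j\ \text{ and }\ O^\top\alpha_{yc'}\ne\pm\alpha_{yc}.
$$

We call $j'$ a *witness* for $j$.

**Lemma 4 (Few Coincidences).** *Let $\mathcal G$ be a closed subgroup of $O(k)$ of dimension $g$. For almost every buffer satisfying Assumption 4, every admissible $O\in\mathcal G$ has coincidences at no more than $3g$ samples.*

*Proof.* Suppose more than $3g$ samples have coincidences, and choose one witness for each. Join two of these samples if one is the witness of the other. Every subgraph has at most as many edges as vertices, so the graph is 3-colorable. Hence there is a set $\mathcal L$ of $g+1$ such samples, none of which is the witness of another. Assume for now that their first-flip times are distinct.

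Let $t_1<\dots<t_M$ be the times of all flips of all CMs. Fix the scores on the intervals between these times. There are countably many choices of $M$ and these scores. Given such a choice, (9) involves the buffer only through the flip times.

On each interval, the weights are analytic in time and in the earlier flip times, and on the first interval they are constant. Analytic dependence for differential equations therefore gives

$$
Y_i(t_\ell)=Y_i^\ell(t_1,\dots,t_\ell),
$$

where $Y_i^\ell$ is analytic on an open set and does not involve the buffer.

Consider a margin, or a margin of $O$, that vanishes at $t_\ell$. Express it through $Y_i^\ell$ as a function $f$. It has finitely many zeros before $t_\ell$, so for some $\nu\ge0$,

$$
\partial_{t_\ell}^\nu f=0,\qquad \partial_{t_\ell}^{\nu+1}f\ne0 .
$$

Call the first relation its *time equation*. For each $\ell$, record equations as follows.

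1. If $t_\ell$ is not the first flip of a member of $\mathcal L$, record the time equation of a vanishing margin of some sample that flips at $t_\ell$.
2. If it is the first flip of $j\in\mathcal L$ with witness $j'\ne j$, record the time equation of the witnessing margin of $O$. Also record $\alpha_{yc}^\top Y^\ell x_j=0$.
3. If it is the first flip of $j\in\mathcal L$ with witness $j$, record $\alpha_{yc}^\top Y^\ell x_j=0$ and $\alpha_{yc'}^\top OY^\ell x_j=0$.

In case 1, the derivative with respect to $t_\ell$ is nonzero. In case 2, the Jacobian with respect to $(t_\ell,x_j)$ has rank two, because the time equation does not involve $x_j$ and $Y^\ell$ has rank $k$. In case 3, the vectors $\alpha_{yc}$ and $O^\top\alpha_{yc'}$ have equal length and are not equal up to sign. They are thus independent, and the Jacobian with respect to $x_j$ has rank two.

The variable $t_\ell$ appears in no earlier equation. In cases 2 and 3, neither does $x_j$, since $j$ has not flipped before and is not the witness of another member of $\mathcal L$. The Jacobian in these variables is therefore block triangular with full row rank.

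We have obtained $M+g+1$ equations with independent differentials in

$$
(O,x_1,\dots,x_J,t_1,\dots,t_M)\in\mathcal G\times\mathbb R^{nJ}\times\mathbb R^M .
$$

Their regular solutions form a manifold of dimension $nJ-1$, whose projection to the buffer space is null. There are countably many such systems, so the union of these projections is null.

It remains to justify the distinct times. For $\mathcal G=\{I\}$, the set $\mathcal L$ is a singleton, so the argument above is complete. That case shows that, for almost every buffer, two samples never have simultaneous first flips. Discarding this null set proves the general case. ∎

### 4) Main Identification Result

**Theorem 3 (The Score Fixes the Rotation).** *For almost every buffer satisfying Assumptions 4–5, the identity is the only consistent rotation.*

*Proof.* Apply Lemma 4 to the finitely many subgroups that fix a subset of the vectors $\alpha_{yc}$ pointwise. These include $\{I\}$. At a first flip, therefore, exactly one margin of the observed CM vanishes. In particular, the type is unique and the score jumps.

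Let $O$ be consistent. Consider a first flip of sample $j$, of type $(y,c)$, that is not an $O$-coincidence. No other sample can change correctness under $O$ at that time. To reproduce the jump, $j$ must flip under $O$ in the same direction.

Hence one of its margins under $O$ vanishes, and $O^\top\alpha_{yc'}=\pm\alpha_{yc}$ for the corresponding $c'$. On the side of the flip where $j$ is correct, both margins are positive. The sign is therefore positive, and $O\alpha_{yc}=\alpha_{yc'}$.

If a first flip of type $(c,y)$ is also not a coincidence, then similarly $O\alpha_{cy}=\alpha_{cy'}$ for some $y'$. Since $\alpha_{cy}=-\alpha_{yc}$, we get $e_y-e_{c'}=e_{y'}-e_c$. This forces $c'=c$, so $O$ fixes $\alpha_{yc}$.

The vectors of the $k$ tree edges form a basis of $\mathbb R^k$. Suppose $O$ fails to fix exactly $s$ of them. For each such edge, all first flips of at least one of its two types are coincidences. This gives at least $2ks$ distinct samples.

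On the other hand, $O$ lies in the subgroup fixing the other $k-s$ vectors, which has dimension $s(s-1)/2$. Lemma 4 gives $2ks\le3s(s-1)/2$. Since $s\le k$, it follows that $s=0$. ∎

**Corollary 3.** *Take a buffer for which Theorem 3 holds. Suppose no curve $Y(t)x_j$ stays in a proper subspace of $\mathbb R^k$ during a time interval. If the discrete runs converge uniformly to (9) as $\eta\to0$ and satisfy Assumptions 1–3 with fixed constants, then Algorithm 1 gives $\max_r\|\hat O\hat H_r-H_r\|\to0$.*

*Proof.* By piecewise analyticity, every rotation is admissible. Let $O_\eta$ be the rotation in Theorem 2, and let $O$ be a limit point of $\hat OO_\eta$. By bounded convergence, the objective in Line 7 tends to zero at $O_\eta^\top$. At the minimizer, it tends along the subsequence to the time average of $|q(Y)-q(OY)|$. This average is therefore zero, so $O=I$ by Theorem 3. ∎

*Identification Remark:* The order $k^2$ is necessary for the score to distinguish all nearby rotations. Suppose all zeros of the observed margins are simple and occur at distinct interior times. For $O$ near $I$, the score is then determined by its flip times, which vary continuously with $O$. By invariance of domain, this map cannot be injective with fewer than $k(k-1)/2$ flips.

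## VI. Limits of Recovery

Theorems 1 and 2 hold for arbitrary losses. To show that they are tight in that generality, consider a linear autoencoder and a linear regression head with squared loss. The targets are unknown and may vary between steps. The CH observes only the downloads and uploads.

**Theorem 4 (Optimality).**

1. *The rotation is never determined.*
2. *Let $\tau=1$, and let the heads have rank $k$. One upload does not determine $\Gamma_0$. If $m<2k$, two uploads do not determine it either.*
3. *If $k\ge m$ and the head has rank $m$ at every step, then every initial head sufficiently near $H_0$ is compatible with the same $R$ uploads.*
4. *Let $k<m<n$ and $\tau\ge2$. There are runs satisfying Assumptions 1–3, with constants independent of $\eta$ and $T=\Theta(1)$, on which every estimator of the final Gram matrix has worst-case error at least $T\eta G/25$ for small $\eta$.*

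*Proof.* By changing the targets, a second run can have $B'=MB$ for any $k\times k$ matrix $M$, with $A$ unchanged. Given the same downloads, the uploads agree whenever $H'^\top B'=H^\top B$ at every step.

*Part 1.* Take $H'=OH$ and $B'=OB$.

*Part 2.* For any invertible $M$, the choice $H_0'=MH_0$, $B_0'=M^{-\top}B_0$ preserves the first upload. If $m<2k$, choose a nonzero $v=H_0^\top b$ in the row space of $H_1$, and take $M=(I+cbb^\top)^{1/2}$ with $c>0$. Then

$$
\Gamma_0'=\Gamma_0+cvv^\top,\qquad H_0'^\top H_1'=\Gamma_0'+K_0=H_0^\top H_1+cvv^\top .
$$

The last matrix vanishes on $\ker H_1$, and $H_0'^\top$ is injective. Hence $H_1'=M_1H_1$, where $M_1$ is invertible for small $c$. Taking $B_1'=M_1^{-\top}B_1$ preserves the second upload.

*Part 3.* At every step, take $B'=B+(H'^\top)^\dagger(H-H')^\top B$. This gives $H'^\top B'=H^\top B$ while $H'$ has rank $m$. It reproduces the original run when $H_0'=H_0$, so the rank is preserved for nearby initial heads by continuity.

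*Part 4.* Take $\mu=0$ and batches whose inputs span $\mathbb R^n$, so that any $B$ is attainable. Let every download contain the same $W$ of rank $m$.

Choose $H_0$ of rank $k$ with $H_0\mathbf 1=0$, and put $\Omega=\operatorname{diag}(1,\dots,m)$. For $R_0=\lfloor1/(\eta\tau)\rfloor$ rounds, move the head along $H(t)=H_0e^{t\Omega}$, advancing $t$ by $\eta$ per step. An increment $h$ is realized by $B=-\eta^{-1}h(W^\top)^\dagger$ at the current $W$. The gradients are thus bounded by a constant $G$.

Here $K_r=\eta\tau\Gamma_r\Omega+O(\eta^2)$. The kernel of $H(t)$ contains $e^{-t\Omega}\mathbf 1$, and these vectors form a Vandermonde basis at $t=0,1/m,\dots,(m-1)/m$. Taking the nearest rounds as $\mathcal I$ gives Assumptions 1–3.

Now append $R_0$ rounds in two ways. In the first, use $B=0$. In the second, choose unit vectors $x\in\ker W$ and $b\in\mathbb R^k$, and put $\beta=G/(2\|H_{R_0}^\top b\|)$. In each round, perform $\lfloor\tau/2\rfloor$ pairs of steps with $B=\beta bx^\top$ followed by $B=-\beta bx^\top$. Use $B=0$ in any remaining step.

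Each pair restores $W$ and replaces $H$ by $(I-\eta^2\beta^2bb^\top)H$. The two runs therefore have identical uploads. Both satisfy Assumptions 1–3 for small $\eta$, with $T=2R_0\eta\tau G$. After $\rho=R_0\lfloor\tau/2\rfloor\ge R_0\tau/3$ pairs, their Gram matrices differ in norm by

$$
\big(1-(1-\eta^2\beta^2)^{2\rho}\big)\|H_{R_0}^\top b\|^2
=(1+o(1))\frac{\rho\eta^2G^2}{2}
\ge(1-o(1))\frac{T\eta G}{12}.
$$

Any estimator errs by at least half this amount on one of the two runs. ∎

Since the heads in Part 4 are bounded, an error of order $\eta$ is also unavoidable for the head up to rotation.

## VII. Conclusion

This paper showed that keeping task heads local does not keep them private when they are attached to a linear bottleneck wider than the heads. The uploads determine the first head layers up to one rotation, exactly for one local step and with optimal error order $\eta$ for several. For linear classifiers, the score introduced for reliability weighting generically determines that rotation.

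The results are analytical and concern plain SGD with individually visible uploads. The constants in (7) can be large when the head moves little. Theorem 3 is an identifiability statement for the small-step limit under Assumptions 4–5, and no efficient method is claimed for Line 7. Nonlinear bottlenecks, other optimizers, and secure aggregation within clusters remain open.
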